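# Shortest Honest Ladders in Multi-Level Strategic Classification: Exact Feasibility and Sharp Gaming-Cost Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

A ladder of tests with promotion and relegation can make a farsighted agent improve even when gaming is cheaper. Huang, Alkarmi and Liu showed that, with a leg-up effect, any target attribute can be reached honestly if the reward rate and the gaming cost are large enough. They identified the shortest ladder at one value of the reward rate. We remove both conditions: their design problem is feasible at every reward rate as soon as gaming costs more than the effective cost of improvement. This also corrects the infeasibility half of their theorem. Below their critical reward rate, we find the exact minimum number of levels for every target. Above it, we find the exact minimum under an explicit cost condition, and the minimum up to an additive constant otherwise. When agents may enter at any level, we replace their cost condition by the best possible one that does not depend on the reward rate.

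## 1. Introduction

A candidate facing one exam will fake a qualification if that is cheaper than earning it. A candidate facing a sequence of exams may decide differently, since real skill carries over to the next exam and a fake must be paid for again. The designer of the exams then needs to know when honesty can be sustained, and how many exams it takes to reach a given standard.

Strategic classification (Hardt et al., 2016; Kleinberg and Raghavan, 2019) studies such responses to decision rules, and Harris et al. (2021) showed that repeated interaction widens the set of efforts that can be incentivized. The closest work to ours is Huang, Alkarmi and Liu (2026a), hereafter HAL, whose model we use. Their main theorem analyzes the *natural ladder*, in which each threshold equals the attribute that its level sustains without effort. It leaves a gap between the sufficient and the necessary gaming cost, and it proves optimality only at a critical reward rate $r_0$. Appendix A discusses other related work.

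We make three contributions.

1. **Feasibility.** HAL's problem is feasible for all targets and reward rates throughout the incentivizable region. For $r<r_0$, where it was stated to be infeasible, we compute its optimal value.
2. **Optimal length.** For $r\ge r_0$ we prove a lower bound on the length of every feasible ladder. Evenly spaced thresholds attain it under explicit cost conditions. On HAL's benchmark parameters, 2 promotions suffice where the natural ladder uses 216.
3. **A sharp cost threshold.** We determine the least gaming cost at which the natural ladder works for all $r\ge r_0$ and all targets. It is always strictly below HAL's. If agents may enter at any level, no other ladder lowers it.

Section 2 sets up the problem. Section 3 studies the agent and Section 4 the principal. Section 5 gives examples and Section 6 states what remains open. The proofs are in Appendices B–D.

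## 2. Model and Preliminaries

**The principal.** A *ladder* with $n$ promotions has levels $0,\dots,n$ and thresholds $0=\mu_0<\mu_1<\dots<\mu_n$. HAL number the levels from 1, so their $L$ is our $n+1$.

**The agent.** In period $t$ the agent has level $k_t$ and attribute $x_t\ge0$. It chooses improvement $a_t^+\ge0$ and gaming $a_t^-\ge0$, which produce
$$y_t=x_t+a_t^+,\qquad z_t=y_t+a_t^-.$$
It moves up one level if $k_t<n$ and $z_t\ge\mu_{k_t+1}$. It moves down one level if $z_t<\mu_{k_t}$, and otherwise it stays. Then
$$x_{t+1}=\gamma y_t+\delta k_{t+1},$$
where $\gamma\in(0,1)$ is the retention factor and $\delta>0$ is the leg-up factor. The agent *idles* if it takes the zero action.

**The agent's problem.** Given $\beta\in(0,1)$, $r>0$ and $0<c^-<c^+$, the agent maximizes
$$\sum_{t\ge0}\beta^t\big(rk_{t+1}-c^+a_t^+-c^-a_t^-\big).$$
As in HAL, ties favor improvement. Among optimal actions the agent takes the largest $a^+$, and then the smallest $a^-$.

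**The principal's problem.** Fix a target $M>0$. A ladder is feasible for $\mathbf P(M,r)$ if, from every initial state $(0,x_0)$, the agent never games, $k_t\to n$, and $\liminf y_t\ge M$. Let $n^*$ be the least number of promotions in a feasible ladder.

We also study a stricter *lateral-entry* problem $\mathbf P^{\rm lat}(M,r)$. It imposes the same three requirements from every state $(k_0,x_0)$ with $x_0\ge\mu_{k_0}$.

**Notation.** Write $[x]_+=\max\{x,0\}$ and
$$q=\beta\gamma,\qquad \tilde c=(1-q)c^+,\qquad D=\frac{\delta}{1-\gamma},\qquad s=\frac{r+\beta c^+\delta}{\tilde c},\qquad r_0=(1-\beta)c^+D .$$
Here $\tilde c$ is the effective cost of improvement. An idle agent held at level $k$ has attribute tending to $kD$. The quantity $s$ is the value of one level in units of attribute. We have $s-D=(r-r_0)/\tilde c$.

If $c^-<\tilde c$, the agent never improves (HAL, Proposition 2.1), so no ladder is feasible. We keep HAL's standing assumption throughout.

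**Assumption 2.1.** $c^->\tilde c$.

**The earlier result.** HAL's Theorem 4.2, with the indexing used in its proof, asserts the following.

- (i) $\mathbf P(M,r)$ is infeasible if $r<r_0$.
- (ii) Suppose $r\ge r_0$ and $c^-\ge c_{\rm HAL}:=\max\{1+q/2,\;q+q^2\}\,\tilde c$. Then the natural ladder $\mu_k=kD$ with $n=\lceil M/D\rceil$ is feasible. It is optimal if $r=r_0$.

## 3. The Agent's Optimal Strategy on Evenly Spaced Ladders

Under Assumption 2.1, gaming costs more per period than holding the missing attribute. It can still pay, because a failed test costs only one level however badly it is failed. An agent may therefore game its way up and collect rewards on the way down. We give two ways to price this deviation. Both depend on a parameter $\lambda\in[0,1]$, which bounds the per-period effort needed to hold the top level by $\lambda s$.

### 3.1. Two Cost Thresholds

For $\theta>1-\lambda$, define the *$\theta$-orbit* by $d_{-1}=0$ and
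$$\varepsilon_t=\begin{cases}+1&\text{if }\gamma d_{t-1}<\theta,\\-1&\text{otherwise,}\end{cases}\qquad d_t=\gamma d_{t-1}+\lambda+\varepsilon_t\qquad(t\ge0).\tag{1}$$
These $d_t$ are positive and bounded. They track the skill deficit of an agent who games upward while its deficit is small and idles when it is large. Set
$$\kappa_\lambda=\sup_{\theta>1-\lambda}\frac{\sum_{t:\,\varepsilon_t=-1}\beta^td_t}{\sum_{t:\,\varepsilon_t=+1}\beta^td_t},\qquad c_\lambda=(1+\kappa_\lambda)\,\tilde c .$$
This threshold depends on neither $r$ nor $\delta$.

The second threshold uses the reward rate. For $r\ge r_0$, set
$$\phi_j=\frac{\lambda s+(2\gamma^j-1)D-j(1-\gamma)(s-D)}{\lambda s+D},\qquad \hat c_\lambda(r)=\tilde c\sum_{j\ge0}\beta^j[\phi_j]_+ .$$
For $r>r_0$ the sum has finitely many nonzero terms.

**Proposition 3.1.** Let $p=1-\beta\gamma^2$.

1. For $\lambda<1$ we have $\kappa_\lambda\le\frac{1+\lambda}{1-\lambda}\cdot\frac{1-\sqrt p}{1+\sqrt p}$. In particular,
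$$c_0\le\frac{2(1-\beta\gamma)c^+}{1+\sqrt{1-\beta\gamma^2}}<c_{\rm HAL}.$$
2. If $\lambda\le1-2\gamma$, then $c_\lambda=\tilde c$. Also, $c_1\ge c^+$.
3. If $r>r_0$, then $\hat c_\lambda(r)<c^+$. If $r\ge r_0$ and $s\ge\gamma D/(1-\gamma)$, then $\hat c_0(r)=\tilde c$.

### 3.2. When the Agent Climbs Honestly

**Theorem 3.2.** Let $\mu_k=k\sigma$, where $D\le\sigma\le s$ and $(1-\gamma)n(\sigma-D)\le\lambda s$. Suppose $c^-\ge\min\{c_\lambda,\hat c_\lambda(r)\}$. Then in every state $(k,x)$ with $x\ge\gamma\mu_k+\delta k$, the agent chooses
$$a^+=\big[\mu_{\min\{k+1,n\}}-x\big]_+,\qquad a^-=0 .$$

Such an agent is promoted honestly in every period until it reaches the top, where it stays. The constant $c_\lambda$ cannot be reduced.

**Theorem 3.3.** Suppose $c^-<c_\lambda$. For large $n$, choose $r\ge r_0$ so that $(1-\gamma)n(s-D)=\lambda s$. Then, for all sufficiently large $n$, the ladder $\mu_k=ks$ is not feasible for any target.

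## 4. The Principal's Optimal Decision

### 4.1. Entry at the Lowest Level

Define
$$K=\min\Big\{m\ge1:\ c^-\sum_{i<m}q^i\ge c^+\Big\},\qquad N_\lambda=\left\lceil\max\Big\{\frac Ms,\ \frac{(1-\gamma)M-\lambda s}{\delta}\Big\}\right\rceil .$$
Assumption 2.1 makes $K$ finite. Our main result is the following.

**Theorem 4.1.**

1. $\mathbf P(M,r)$ is feasible for all $M,r>0$, and
$$n^*\le\max\{K,\lceil M/D\rceil\}.$$
Equality holds whenever $r<r_0$.
2. If $r\ge r_0$, then $n^*\ge N_1$. If also $c^-\ge\min\{c_\lambda,\hat c_\lambda(r)\}$, then the ladder with $n=N_\lambda$ and $\mu_k=k\max\{D,M/n\}$ is feasible.
3. For each $\lambda\in(0,1]$, the bound $n^*\le N_\lambda$ holds for all $r\ge r_0$ and all $M$ if and only if $c^-\ge c_\lambda$.

**Corollary 4.2.** Let $r\ge r_0$. If $c^-\ge\hat c_1(r)$, then for every $M$,
$$n^*=\left\lceil\max\Big\{\frac Ms,\ \frac{(1-\gamma)M-s}{\delta}\Big\}\right\rceil .$$
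If instead $c^-\ge c_\lambda$ and $(1-\gamma)(s-D)M\le\lambda s^2$, then $n^*=\lceil M/s\rceil$.

**Interpreting the optimum.** The first term says that a promotion buys at most $s$ units of attribute on average. The second says that holding the top level cannot require more than $s$ units of effort per period.

By Proposition 3.1(3), the first case of the corollary covers a nonempty interval of gaming costs for every $r>r_0$. That interval has to depend on $r$, by Theorem 4.1(3) and $c_1\ge c^+$. The second case, with $\lambda=0$ and $r=r_0$, gives HAL's optimality statement under a weaker hypothesis.

**Low reward rates.** Theorem 4.1(1) contradicts assertion (i) for the problem as posed. Our ladder asks for one initial improvement and places each later threshold exactly where the leg-up then carries the agent. An agent who fakes the first step must cover the resulting deficit at every later test.

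HAL's proof of (i) relies on their Lemma D.1(1), which starts an agent at the second-highest level, just below the top threshold. On our ladder, no best-responding agent who enters at level 0 visits that state. Their conclusion is correct once such initial states are allowed, as the next theorem shows.

### 4.2. Entry at Any Level

**Theorem 4.3.**

1. $\mathbf P^{\rm lat}(M,r)$ is infeasible if $r<r_0$.
2. Theorem 4.1(2) and Corollary 4.2 also hold for $\mathbf P^{\rm lat}$.
3. $\mathbf P^{\rm lat}(M,r)$ is feasible for all $r\ge r_0$ and all $M$ if and only if $c^-\ge c_0$. The same condition is necessary and sufficient for the natural ladder to be feasible for $\mathbf P(M,r)$ for all such $r$ and $M$.

Thus $c_0$ is the sharp replacement for $c_{\rm HAL}$. By Proposition 3.1, for $r\ge r_0$ the natural ladder needs nothing beyond Assumption 2.1 when $\gamma\le1/2$, or more generally when $s\ge\gamma D/(1-\gamma)$.

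## 5. Numerical Examples

**A shorter ladder.** HAL's Case I has $\beta=\gamma=c^+=0.8$, $c^-=0.7$, $\delta=0.01$, $r=1.8$ and top threshold $10.76$. Here $D=0.05$, $s\approx6.27$ and $\hat c_1(r)\approx0.667<c^-$, so Corollary 4.2 gives the optimum for every target. For $M=10.76$, the ladder $(0,\,5.38,\,10.76)$ is optimal, with or without lateral entry. The natural ladder needs 216 promotions.

**A weaker cost condition.** For $\beta=\gamma=0.8$ we have $\tilde c=0.36\,c^+$, $c_0<0.424\,c^+$ and $c_{\rm HAL}=0.4752\,c^+$.

**A counterexample to (i).** Take $\beta=\gamma=r=\tfrac12$, $c^+=\delta=1$ and $c^-=0.9$. Then $r<r_0=1$ and $K=2$. By Appendix D.2, the ladder $(0,\,0.2,\,1.1)$ is feasible for $M=4$.

## 6. Discussion

Theorem 4.1 settles the feasibility of $\mathbf P(M,r)$ for $\delta>0$, apart from the boundary $c^-=\tilde c$. It also gives $n^*=M/D+O(1)$ as $M\to\infty$ for all fixed parameters, since $N_1\ge M/D-s/\delta$.

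Two questions remain. When $r\ge r_0$ and neither case of Corollary 4.2 applies, our bounds on $n^*$ need not coincide. For lateral entry, $c_0$ is sharp uniformly over $r\ge r_0$, but we do not determine the critical gaming cost for every individual $r>r_0$.

## Impact Statement

This work is theoretical. The shortest ladders can leave agents nearly indifferent about climbing, so errors in estimated costs could exclude people for whom improvement is more expensive.

## A. Related Works

**Incentivizing improvement.** Huang et al. (2026b) compare myopic honest and dishonest policies on stochastic ladders without a leg-up, including evenly spaced ones. Ahmadi et al. (2022) place target levels for a population, and Xie et al. (2024) study effort with persistent effects. These papers do not address the optimal value of $\mathbf P(M,r)$.

**Techniques.** We take from HAL the change of variables in Appendix B and the top-level deviation in Appendix D.4. The integer $K$ appears in their two-level analysis, and they remark informally that closely spaced thresholds let an agent ride the leg-up.

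Deriving threshold policies from inequalities preserved by a Bellman operator is classical in queueing control (Hajek, 1984). Dance and Silander (2017) study threshold policies and their orbits in another problem that switches between two maps. Our Lemma C.1 is in this spirit and is proved directly.

## B. Preliminary: The Transformed Bellman Equation

Let $V(k,x)\in[0,rn/(1-\beta)]$ be the agent's optimal utility. The next level is nondecreasing in both the current level and $z$. Copying actions therefore shows that $V$ is nondecreasing in both arguments. An agent can also buy any missing attribute, so
$$0\le V(k,x+h)-V(k,x)\le c^+h\qquad(h\ge0).\tag{2}$$
The Bellman objective is thus upper semicontinuous in the action and tends to $-\infty$ for large actions. Its maximizers form a nonempty compact set, so the tie rule is well defined.

**Lemma B.1.** If a nonzero action is optimal at $(k,x)$ and leads to level $k'$, then $k'\ge k$ and $z=\mu_{k'}$.

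*Proof.* Otherwise a positive component of the action can be lowered by a small $h$ without changing $k'$. For $a^-$ this gains $c^-h$. For $a^+$ it gains at least $c^+h-qc^+h>0$, by (2). ∎

We use two consequences.

- **(B1)** An optimal action without gaming has $y=x$ if the agent is relegated, and $y=\max\{x,\mu_{k'}\}$ otherwise.
- **(B2)** Let $\mu=\mu_{\min\{k+1,n\}}$. If $x\ge\mu$, idling is the only optimal action. If $x<\mu$ and $(a^+,a^-)=(\mu-x,0)$ is optimal, then the tie rule selects it.

Put $\kappa=c^-/\tilde c-1>0$ and $W(k,x)=(V(k,x)-c^+x)/\tilde c$. The Bellman equation becomes
$$W(k,x)=\max_{a^+,a^-\ge0}\big\{sk'-y-(1+\kappa)a^-+\beta W(k',\gamma y+\delta k')\big\}.$$
Optimal plans have bounded attributes by Lemma B.1. Hence $W$ is the maximum, over plans with bounded attributes, of
$$\sum_{t\ge0}\beta^t\pi_t,\qquad \pi_t=sk_{t+1}-y_t-(1+\kappa)a_t^- .$$

Let $S_k=(k,\gamma\mu_k+\delta k)$ be the state after meeting threshold $k$ exactly and honestly. The next lemma applies to all feasible ladders, including those on which the agent waits or is relegated.

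**Lemma B.2.** Every feasible ladder has $n\ge1$ and $M\le\max\{\mu_n,nD\}$. If also $\mu_n\ge nD$, then:

1. $s\ge D$ and $\mu_n\le ns$;
2. $(1-\gamma)(\mu_n-nD)\le s$;
3. if $\mu_n=ns$, then $\mu_k=ks$ and $W(S_k)=0$ for $1\le k\le n$.

*Proof.* Follow the agent from $(0,0)$. It eventually stays at level $n$, where (B1) gives $y_{t+1}=\max\{\gamma y_t+\delta n,\mu_n\}$. So $y_t\to\max\{\mu_n,nD\}$. Since $M>0$, this proves the first sentence.

Now assume $\mu_n\ge nD$. Let $j<n$ be the largest index with $\mu_j<jD$, or $j=0$ if there is none. Let $\tau_m$ be the period of the first promotion to level $m$, and put $\tau_{n+1}=\infty$. For $t<\tau_{m+1}$, (B1) gives
$$x_{t+1}\le\gamma\max\{x_t,\mu_m\}+(1-\gamma)mD .$$
By induction,
$$x_t\le\max\{\mu_m,mD\}\quad\text{for }t\le\tau_{m+1},\quad\text{strictly if }\mu_m<mD.\tag{3}$$

*Levels above $j$.* Let $m>j$, so that $\mu_m\ge mD$. A period before $\tau_{m+1}$ that ends at level $m$ is not a relegation. By (3) and (B1), it has $y=\mu_m$ and leads to $S_m$. Define
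$$G_m=sm-\mu_m+\beta W(S_m).$$
For $j<m<n$, period $\tau_{m+1}$ starts at $S_m$ and has $y=\mu_{m+1}$. Therefore $W(S_m)=G_{m+1}$. At $S_m$ the agent could instead improve to $\mu_m$ and stay, so $W(S_m)\ge G_m$. Finally, the agent eventually remains at $S_n$. Together these give
$$G_{j+1}\le\dots\le G_n=W(S_n)=\frac{ns-\mu_n}{1-\beta}.\tag{4}$$

*Level $j$.* Let $x=x_{\tau_{j+1}}$. By (3), $x\le jD$, strictly if $j\ge1$. We also have $x\ge\mu_j$. This is trivial for $j=0$. For $j\ge1$ the preceding period was not a relegation, so $x\ge\gamma\mu_j+(1-\gamma)jD\ge\mu_j$.

Since $jD<\mu_{j+1}$, idling forever from $(j,x)$ keeps the agent at level $j$. Hence
$$c^+x+\tilde c\,G_{j+1}=V(j,x)\ge\frac{rj}{1-\beta}.$$
Combining this with (4) and $x\le jD$,
$$n(s-D)\ge ns-\mu_n\ge(1-\beta)G_{j+1}\ge j(s-D),$$
and the last inequality is strict if $j\ge1$. As $j<n$, part 1 follows.

If $\mu_n=ns$, this chain forces $j=0$ and $G_1=\dots=G_n=0$. Then $W(S_m)=0$ and $\mu_m=ms$ for all $m\ge1$, which is part 3.

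*The top level.* Let $\eta=(1-\gamma)(\mu_n-nD)$, and suppose $\eta>0$. The attribute at $S_n$ is $\mu_n-\eta$. The agent could idle once, drop to level $n-1$, and then improve to $\mu_n$. Thus
$$G_n\ge s(n-1)-(\mu_n-\eta)+\beta G_n .$$
By (4), this says $\eta\le s$. ∎

## C. The Agent's Optimal Strategy

### C.1. Proof of Proposition 3.1

**Part 1.** Along a $\theta$-orbit put $w_t=\lambda+\varepsilon_t$. Square the identity $\gamma d_{t-1}=d_t-w_t$, multiply by $\beta^t$ and sum. By the AM–GM inequality,
$$0=\sum_t\beta^t\big(pd_t^2+w_t^2-2w_td_t\big)\ge2\sum_t\beta^t\big(\sqrt p\,|w_t|-w_t\big)d_t .$$
That is,
$$(1-\lambda)(1+\sqrt p)\sum_{\varepsilon_t=-1}\beta^td_t\le(1+\lambda)(1-\sqrt p)\sum_{\varepsilon_t=+1}\beta^td_t ,$$
which is the bound on $\kappa_\lambda$.

For the comparison with $c_{\rm HAL}$, let $\omega=\sqrt{1-q}<\sqrt p$. If $\omega\ge\sqrt2-1$, then
$$(1+q/2)(1+\omega)-2=\tfrac12(1-\omega)(\omega^2+2\omega-1)\ge0 .$$
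If $\omega<\sqrt2-1$, then $q+q^2\ge2-3\omega^2$ gives
$$(q+q^2)(1+\omega)-2\ge\omega(2-3\omega-3\omega^2)\ge0 .$$
In both cases $c_{\rm HAL}\ge2\tilde c/(1+\omega)>2\tilde c/(1+\sqrt p)$.

**Part 2.** Every orbit has $d_t\le(1+\lambda)/(1-\gamma)$. If $\lambda\le1-2\gamma$, this gives $\gamma d_t\le1-\lambda<\theta$. Then every $\varepsilon_t$ equals $+1$, and $\kappa_\lambda=0$.

For $\lambda=1$, let $\theta\downarrow0$. On arbitrarily long initial segments, $d_t=2\gamma^t$ and $\varepsilon_t=-1$ for $t\ge1$. So $\kappa_1\ge q/(1-q)$, which means $c_1\ge c^+$.

**Part 3.** Define
$$\bar d=\frac{\lambda+D/s}{1-\gamma},\qquad v_j=1-\lambda+(j-1)(1-\gamma)(1-D/s)\ge0\quad(j\ge1).$$
Substitution verifies that
$$\phi_0=1,\qquad\phi_j=\gamma\phi_{j-1}-v_j/\bar d.\tag{5}$$
Hence $\phi_j\le\gamma^j$, strictly for $j\ge2$ when $s>D$. In that case $\hat c_\lambda(r)<\tilde c/(1-q)=c^+$.

For $\lambda=0$ we have $\phi_1=\gamma-(1-\gamma)s/D$. If this is nonpositive, so are all later $\phi_j$, and $\hat c_0(r)=\tilde c$. ∎

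### C.2. A One-Dimensional Control Problem

**Lemma C.1.** Let $u=1+\lambda$ and $v=1-\lambda$, and suppose $\kappa\ge\kappa_\lambda$. Let $\mathcal R$ be a set of periods. Let $d_{-1}=0$, and let $d_t\ge0$ satisfy
$$d_t\le\gamma d_{t-1}+u\quad(t\notin\mathcal R),\qquad d_t\le[\gamma d_{t-1}-v]_+\quad(t\in\mathcal R).$$
Then
$$\sum_{t\in\mathcal R}\beta^td_t-\kappa\sum_{t\notin\mathcal R}\beta^td_t\le0.\tag{6}$$

*Proof.* Let $F(\xi)$ be the supremum of the left side of (6), over $\mathcal R$ and $(d_t)$, when $\gamma d_{-1}=\xi\ge0$. Put $H(d)=\beta F(\gamma d)$. Then
$$F(\xi)=\max\Big\{\max_{0\le d\le\xi+u}\big(H(d)-\kappa d\big),\ \max_{0\le d\le[\xi-v]_+}\big(H(d)+d\big)\Big\}.$$
A convex function on an interval is maximized at an endpoint. This recursion therefore preserves the class of nondecreasing, convex, $\frac1{1-q}$-Lipschitz functions. Value iteration from 0 converges pointwise to $F$, because admissible sequences are uniformly bounded for each $\xi$. So $F$ belongs to this class.

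Suppose for contradiction that $F(0)>0$. Define
$$P(\xi)=H(\xi+u)-\kappa(\xi+u)\quad(\xi\ge0),\qquad Q(\xi)=H(\xi-v)+\xi-v\quad(\xi\ge v).$$
We have $F(0)=\max\{H(0),P(0)\}$ and $H(0)=\beta F(0)<F(0)$, so $P(0)>H(0)$. Convexity of $H(d)-\kappa d$ then gives $P>H(0)$ everywhere. Thus $F=P$ on $[0,v]$, $F=\max\{P,Q\}$ on $[v,\infty)$, and $P(v)>Q(v)$.

We show that $Q$ crosses $P$ exactly once. Primes denote right derivatives. Since $u+v=2$, each $\xi\ge0$ has an index $b(\xi)\in\{0,1\}$ with $\xi+u-2b(\xi)\ge0$ and
$$F'(\xi)=-\kappa+(1+\kappa)b(\xi)+H'\big(\xi+u-2b(\xi)\big).$$
Let
$$E=\sup\big\{F'(\xi+2j)-F'(\xi)-j(1+\kappa):\ \xi\ge0,\ j=0,1,2,\dots\big\},$$
which is finite and nonnegative. As $F'$ is nondecreasing, for $d\ge0$ and integers $j\ge0$,
$$H'(d+2j)-H'(d)\le q\big(F'(\gamma d+2j)-F'(\gamma d)\big)\le q\big(j(1+\kappa)+E\big).\tag{7}$$
For $j\ge1$ put $e=b(\xi+2j)-b(\xi)$, so that $j-e\ge0$. By (7),
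$$F'(\xi+2j)-F'(\xi)\le(1+\kappa)e+q\big((j-e)(1+\kappa)+E\big)\le j(1+\kappa)+qE .$$
Hence $E\le qE$, and $E=0$. Now (7) with $j=1$ gives $Q'-P'\ge(1-q)(1+\kappa)>0$.

So there is a finite $\theta>v$ with $F=P$ on $[0,\theta)$ and $F=Q$ on $[\theta,\infty)$. Iterating from $\xi=0$ follows the $\theta$-orbit (1) and yields
$$F(0)=\sum_{\varepsilon_t=-1}\beta^td_t-\kappa\sum_{\varepsilon_t=+1}\beta^td_t .$$
This is at most 0 because $\kappa\ge\kappa_\lambda$, a contradiction. ∎

### C.3. Proof of Theorem 3.2

By (B2), it suffices to show that honest climbing is optimal when
$$\gamma\mu_{k_0}+\delta k_0\le x_0<\mu_{\min\{k_0+1,n\}} .$$
Let $k_t^*=\min\{k_0+t,n\}$. Since $\gamma\mu_k+\delta k\le\mu_k$, honest climbing has $y_t=\sigma k^*_{t+1}$ in every period. Its payoff is $\pi_t^*=(s-\sigma)k^*_{t+1}$.

**Comparing payoffs.** Take any plan with bounded attributes, and let $\mathcal R$ be its set of relegation periods. Define
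$$m_t=\max_{i\le t}k_i,\qquad \nu_t=sk_t-(s-\sigma)m_t,\qquad d_t=\frac{[\nu_{t+1}-y_t]_+}{s},\qquad d_{-1}=0 .$$
Then $m_t\le k_t^*$, $\nu_t\le\mu_{k_t}$, and
$$\pi_t=(s-\sigma)m_{t+1}+(\nu_{t+1}-y_t)-(1+\kappa)a_t^- .$$
For $t\in\mathcal R$ this gives $\pi_t\le\pi_t^*+sd_t$. For $t\notin\mathcal R$ we have $a_t^-\ge[\mu_{k_{t+1}}-y_t]_+\ge sd_t$, so $\pi_t\le\pi_t^*-\kappa sd_t$. It remains to prove (6) for this sequence.

**The deficit dynamics.** For every $t$,
$$y_t\ge x_t\ge\gamma(\nu_t-sd_{t-1})+(1-\gamma)Dk_t .$$
At $t=0$ this is the hypothesis on $x_0$. It follows that
$$\nu_{t+1}-y_t\le\gamma sd_{t-1}+(\nu_{t+1}-\nu_t)+(1-\gamma)(\nu_t-Dk_t).$$
The increment $\nu_{t+1}-\nu_t$ is at most $s$, and equals $-s$ for $t\in\mathcal R$. Moreover,
$$\nu_t-Dk_t=(\sigma-D)m_t-(s-D)(m_t-k_t)\le\frac{\lambda s}{1-\gamma}-(s-D)(m_t-k_t).\tag{8}$$
Hence $d_t\le\gamma d_{t-1}+1+\lambda$ for all $t$, and for $t\in\mathcal R$,
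$$d_t\le\big[\gamma d_{t-1}-(1-\lambda)-(1-\gamma)(1-D/s)(m_t-k_t)\big]_+.\tag{9}$$

**The case $c^-\ge c_\lambda$.** Here $\kappa\ge\kappa_\lambda$, and Lemma C.1 gives (6).

**The case $c^-\ge\hat c_\lambda(r)$.** Since $x_0\ge Dk_0$, we have $Dk_1-y_0\le D$. For $t\ge1$,
$$Dk_{t+1}-y_t\le D+\gamma(Dk_t-y_{t-1}).$$
So $Dk_{t+1}-y_t\le D/(1-\gamma)$ for all $t$. With (8), this gives $d_t\le\bar d$.

Consider a maximal run of relegations in periods $t+1,\dots,t+J$, so that $t\notin\mathcal R$ or $t=-1$. We have $m_{t+j}-k_{t+j}\ge j-1$. By (9) and $d_t\le\bar d$,
$$d_{t+j}\le[\gamma d_{t+j-1}-v_j]_+\le\big[\gamma d_{t+j-1}-v_jd_t/\bar d\,\big]_+ .$$
Induction with (5) gives $d_{t+j}\le[\phi_j]_+d_t$. The run therefore contributes at most
$$\beta^td_t\sum_{j\ge1}\beta^j[\phi_j]_+\le\kappa\beta^td_t$$
to the first sum in (6). Distinct runs have distinct $t$, and $d_{-1}=0$. Summing over runs proves (6). ∎

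### C.4. Proof of Theorem 3.3

Since $\kappa<\kappa_\lambda$, there are a $\theta$-orbit and a horizon $T$, both independent of $n$, with
$$\sum_{t<T,\ \varepsilon_t=-1}\beta^td_t-\kappa\sum_{t<T,\ \varepsilon_t=+1}\beta^td_t>0.\tag{10}$$
Let $n>2T$ and suppose the ladder is feasible. By Lemma B.2(3), $W(S_{n-T})=0$. We construct a plan from $S_{n-T}$ with positive value.

Put $k_0=n-T$ and $k_{t+1}=k_t+\varepsilon_t$ for $t<T$. These levels lie in $[n-2T,n]$. Define $d'_{-1}=0$ and
$$d_t'=\gamma d'_{t-1}+\varepsilon_t+\lambda k_t/n .$$
For each $t<T$, $d_t'\to d_t>0$ as $n\to\infty$. Take $n$ so large that these $d'_t$ are positive and satisfy (10).

During the first $T$ periods the agent does not improve. It games by $sd_t'$ if $\varepsilon_t=+1$, and idles if $\varepsilon_t=-1$. Using $(1-\gamma)(s-D)=\lambda s/n$, induction shows that its level is $k_t$ and that $y_t=s(k_{t+1}-d_t')$. Indeed, gaming meets the promotion threshold exactly, while idling leaves $y_t<\mu_{k_t}$.

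So $\pi_t=-\kappa sd_t'$ when $\varepsilon_t=+1$, and $\pi_t=sd_t'$ when $\varepsilon_t=-1$. At time $T$ we have $x_T<\mu_{k_T}$. From then on the agent improves to $\mu_{k_T}$ in each period, so $\pi_t=0$. By (10) the total is positive, a contradiction. ∎

## D. The Principal's Optimal Design

### D.1. Proof of Theorem 4.1(2), (3) and Corollary 4.2

**Part 2.** For $r\ge r_0$, Lemma B.2 shows that every feasible ladder satisfies
$$M\le\max\{\mu_n,nD\}\le\min\Big\{ns,\ nD+\frac{s}{1-\gamma}\Big\}.\tag{11}$$
When $\mu_n<nD$, the second inequality follows from $D\le s$ alone. Hence $n\ge N_1$.

Now take $n=N_\lambda$ and $\sigma=\max\{D,M/n\}$. Then $D\le\sigma\le s$ and
$$(1-\gamma)n(\sigma-D)=[(1-\gamma)M-n\delta]_+\le\lambda s,$$
so Theorem 3.2 applies. The set of states with $x\ge\gamma\mu_k+\delta k$ contains every state with $x\ge\mu_k$, and the policy in that theorem preserves it. From any such state, the agent reaches level $n$ without gaming and stays there with $y_t\ge n\sigma\ge M$. The ladder is therefore feasible for both $\mathbf P$ and $\mathbf P^{\rm lat}$.

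**Part 3.** Sufficiency is part 2. For necessity, let $c^-<c_\lambda$, choose $n$ and $r$ as in Theorem 3.3, and set $M=ns$. Then $N_\lambda=n$, and $s>D$ because $\lambda>0$.

By (11), a feasible ladder with at most $n$ promotions has exactly $n$, and has $\mu_n=ns$. By Lemma B.2(3) it is the ladder $\mu_k=ks$, which Theorem 3.3 excludes. So $n^*>N_\lambda$.

**Corollary 4.2.** The first case is part 2 with $\lambda=1$. In the second case, the condition on $M$ is equivalent to $M/s\ge((1-\gamma)M-\lambda s)/\delta$. It gives $N_\lambda=N_1=\lceil M/s\rceil$. ∎

### D.2. Proof of Theorem 4.1(1): The Construction

Let $n=\max\{K,\lceil M/D\rceil\}$. Choose
$$0<\mu_1<\min\{D,\ \beta^{n-1}r/c^+\},\qquad \mu_{k+1}=\gamma\mu_k+\delta k\quad(1\le k<n).$$
By induction $\mu_k<\mu_{k+1}<kD$ for $1\le k<n$. So this is a ladder, and $\mu_n<nD$.

An agent with $y_0\ge\mu_1$ who idles thereafter is promoted in periods $0,\dots,n-1$ and then stays at the top. It collects the largest possible reward in every period, and its attribute tends to $nD\ge M$. Idling is then uniquely optimal. This settles the case $x_0\ge\mu_1$.

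Suppose $b=\mu_1-x_0>0$. Improving by $b$ and then idling earns the largest possible reward at cost $c^+b<\beta^{n-1}r$. Missing a promotion in one of the first $n$ periods loses at least $\beta^{n-1}r$. Every optimal plan is therefore promoted in all of these periods.

For such a plan and $t<n$,
$$\mu_{t+1}-y_t=\gamma^t\Big(b-\sum_{i\le t}\gamma^{-i}a_i^+\Big).$$
Let $b_t$ be the positive part of the expression in parentheses, with $b_{-1}=b$. Then $b_t$ is nonincreasing, $a_t^-\ge\gamma^tb_t$, and $a_t^+\ge\gamma^t(b_{t-1}-b_t)$. The cost of the plan is at least
$$\begin{aligned}
\sum_{t<n}q^t\big(c^+(b_{t-1}-b_t)+c^-b_t\big)
&=c^+b+(c^--\tilde c)\sum_{t<n}q^tb_t-q^nc^+b_{n-1}\\
&\ge c^+b+b_{n-1}\Big(c^-\sum_{t<n}q^t-c^+\Big)\\
&\ge c^+b,
\end{aligned}$$
where the last step uses $n\ge K$. So the honest plan is optimal, and by (B2) the agent selects it. ∎

### D.3. Proof of Theorem 4.1(1): Optimality for $r<r_0$

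Take any feasible ladder. Since $s<D$, Lemma B.2 forces $\mu_n<nD$, and hence $n\ge M/D$. It remains to show $n\ge K$.

Follow the agent from $(0,0)$. It must act at least once to leave that state. After it reaches level $n$, its attribute stays above $\mu_n$ and it idles. Let $\tau$ be the period of its last nonzero action. By Lemma B.1, this period is not a relegation and $y_\tau=\mu_{k_{\tau+1}}>0$. In particular, $k_{\tau+1}\ge1$.

We claim that $x_t>\mu_{k_t}$ for all $t>\tau$. Suppose $t$ is the first exception, and put $k=k_t$. Period $t-1$ was not a relegation, so
$$\mu_k\ge x_t\ge\gamma\mu_k+(1-\gamma)kD .$$
Thus $kD\le\mu_k$, which implies $k<n$. The idle agent then has attribute at most $\mu_k$ and level at most $k$ forever. This contradicts feasibility and proves the claim.

By the claim, there are no relegations after $\tau$. Moreover, the set
$$\mathcal T=\{t\ge\tau:\ y_t=\mu_{k_{t+1}}\}$$
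consists of $\tau$ and some of the at most $n-1$ later promotions. So $|\mathcal T|\le n$. In the other periods $t\ge\tau$, the slack $y_t-\mu_{k_{t+1}}$ is positive and tends to $nD-\mu_n>0$. It is therefore bounded away from zero.

Lower $a_\tau^+$ by a small $h>0$, and game by $\gamma^{t-\tau}h$ in each period $t\in\mathcal T$. The sequence of levels does not change. Optimality of the original plan gives
$$c^+\le c^-\sum_{t\in\mathcal T}q^{t-\tau}\le c^-\sum_{i<n}q^i ,$$
so $n\ge K$. ∎

### D.4. Proof of Theorem 4.3

A ladder feasible for $\mathbf P^{\rm lat}$ is feasible for $\mathbf P$. We first show that it has $\mu_n\ge nD$, using the deviation from HAL's Lemma D.1(1).

Suppose $\mu_n<nD$. Choose $h>0$ so small that
$$\mu_n-h\ge\mu_{n-1},\qquad\gamma(\mu_n-h)+\delta n\ge\mu_n,\qquad c^-h<r .$$
From $(n-1,\mu_n-h)$, gaming by $h$ and then idling yields $\frac{rn}{1-\beta}-c^-h$. An honest plan yields at most $\frac{rn}{1-\beta}-\min\{c^+h,r\}$, which is smaller. So the agent games, a contradiction.

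Part 1 now follows from Lemma B.2(1). For part 2, the lower bound is inherited from $\mathbf P$, and Appendix D.1 showed that the evenly spaced ladder is feasible for $\mathbf P^{\rm lat}$.

For part 3, sufficiency is part 2 with $\lambda=0$, where $N_0=\lceil M/D\rceil$ and the ladder is the natural one. Conversely, let $c^-<c_0$ and $r=r_0$, so that $s=D$. By Theorem 3.3 with $\lambda=0$, every sufficiently long natural ladder is infeasible, even for $\mathbf P$.

Any ladder feasible for $\mathbf P^{\rm lat}(M,r_0)$ has $nD\le\mu_n\le ns=nD$. By Lemma B.2, it is a natural ladder with $n\ge M/D$. Hence no such ladder exists when $M$ is large. ∎
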